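# DP-FedProbe: A Sharp Clipping Threshold for Server-Side Second-Order Optimization in Differentially Private Federated Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Server-side optimizers for differentially private federated learning (DP-FL) see only clipped, noisy, aggregated gradients. They are commonly expected to be weaker than methods that precondition before the noise is added. We determine what they can achieve for a linear softmax head with a unit intercept, trained on $N$ feature vectors in the unit ball. The answer changes at the clipping norm $C=\sqrt2$.

For any fixed $C<\sqrt2$, a server that only chooses which models to broadcast can emulate Gaussian releases of preconditioned gradients, feature covariances and full Fisher matrices, provided the preconditioned features and the logits are bounded. It loses a polylogarithmic factor in the privacy parameter and uses polynomially many rounds.

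We also find the minimax excess empirical risk over all servers under $\mu$-Gaussian differential privacy, for $\mu\le1$. Fix the number of classes, and consider datasets with dimension $d$, condition number $O(\kappa)$ for $\kappa\ge d$, leverage $O(d)$, and a bounded, nondegenerate optimum. With $(N\mu)^2$ rounds, the minimax risk at every $C>0$ is, up to logarithms,
$$\frac{d^2}{(N\mu)^2}\left[\Big(1-\frac{C}{\sqrt2}\Big)_++\frac{\sqrt{d/\kappa}}{1+C}\right]^{-2},$$
whenever this quantity is below $1/d$ by a polylogarithmic factor. Below the threshold, the server therefore matches a trusted curator and has no clipping-bias floor. At or above it, every server pays linearly for the condition number.

## 1 Introduction

Private federated training usually rests on one client routine. Each client computes per-example gradients at the broadcast model, clips them to norm $C$, and adds Gaussian noise (Abadi et al., 2016). The server receives the average. When the features are ill-conditioned, the isotropic noise overwhelms the gradient in directions of low curvature.

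One remedy is to change the clients. They can release curvature statistics (Mehta et al., 2023; Krouka et al., 2025), or rescale their gradients before privatizing them (Ganesh et al., 2025). Either change requires a new release mechanism.

The closest work to ours, DP-FedSOFIM (Nair et al., 2026), keeps the clients fixed. Its server builds a rank-one Fisher proxy from the privatized aggregates, so the preconditioner uses no privacy budget. The method performs well on linear softmax heads over frozen features. Its authors note that their analysis gives neither a better minimax rate nor a lower worst-case error floor than private gradient descent. Their bound also contains a clipping-bias term. This leaves open the question behind their design: **how much second-order information can a server obtain from the standard release, and can that information lower the error?**

A natural argument suggests that it cannot. A preconditioner applied after the noise amplifies the noise as much as the signal. We show that the conclusion is correct when clipping is inactive, and false when $C<\sqrt2$.

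The reason is that an unclipped softmax gradient depends on the labels only through the sum of the features in each class. Clipping treats correctly and incorrectly classified records differently, and so couples labels and features nonlinearly. Our method, **DP-FedProbe**, uses this coupling to read statistics of the data from the intercept coordinate of the gradient, in any linear coordinate system that the server chooses.

All results concern a linear softmax head with a unit intercept and features in the unit ball. Our contributions are:

- **Statistical Queries from Clipped Gradients.** For fixed $C<\sqrt2$, one round estimates any fixed smooth, compactly supported function of finitely many linear forms, restricted to any class. The noise is inflated by a constant that does not depend on the linear forms or the dimension (Theorem 4.4).
- **Emulation of Client-Side Preconditioning.** For fixed $C<\sqrt2$, the server can emulate any protocol built from Gaussian releases of preconditioned gradients and Fisher blocks, if its preconditioned features and logits are bounded. The privacy overhead is polylogarithmic, and the number of rounds is polynomial (Theorem 4.7).
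- **Error Free of the Condition Number.** Fix $C<\sqrt2$ and the number of classes, and assume leverage $O(d)$ and a bounded, nondegenerate optimum. DP-FedProbe has excess risk $\tilde O(d^2/(N\mu)^2)$ after $(N\mu)^2$ rounds, once $N\mu\ge\tilde\Omega(d^{3/2}\sqrt{\log\kappa})$ (Theorem 4.9).
- **Matching Lower Bounds.** On the same class, with $\mu\le1$ and $C\ge\sqrt2$, every server has risk $\Omega(\min\{1,\kappa d/(N\mu)^2\})$ (Theorem 4.12). In the small-risk regime, our bounds match up to logarithms at every $C$ (Theorem 4.14).

The gain is paid for in communication. Nearly $d$ rounds are necessary on very ill-conditioned data (Proposition 4.13), and our method uses many more.

Section 2 reviews related work, Section 3 describes the method, and Section 4 states the guarantees. Sections 5 and 6 conclude. All proofs are in the Appendix.

## 2 Related Work

### 2.1 Second-Order and Adaptive Private Optimization

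Private Newton and feature-covariance methods use second-order statistics of the data (Avella-Medina et al., 2021; Ganesh et al., 2023; Mehta et al., 2023; Krouka et al., 2025). Koskela et al. (2026) reduce their communication with a low-rank covariance release. Their analysis ignores clipping and shows that the utility of private gradient descent is reached in fewer rounds.

Ganesh et al. (2025) argue for scaling before privatization in place of post-processing, and Molina Van den Bosch et al. (2026) follow this principle. Li et al. (2026) attribute the weakness of the opposite order to an irreversible loss of structure under isotropic clipping. For linear heads with $C<\sqrt2$, we show that the server can recover this structure.

### 2.2 Conditioning and Clipping Bias

Cai et al. (2020) establish the privacy cost $d^2/(N\varepsilon)^2$ for well-conditioned generalized linear models. Polynomial dependence on the condition number has been removed by mechanisms with direct access to the records (Kamath et al., 2019; Brown et al., 2024). Our whitening phase is a version of the recursive preconditioning of Kamath et al. Our contribution to it is an implementation with unchanged clients.

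Clipping is usually analyzed as a source of bias (Song et al., 2021; Koloskova et al., 2023). We know of no earlier guarantee that is free of both this bias and the condition number while using only the standard release.

### 2.3 Gradient Queries and Integral Representations

Abbe et al. (2021) simulate statistical queries by gradient descent on a specially constructed model, and clipping plays no role in their construction. Fowl et al. (2022) extract data by modifying the broadcast architecture. In our setting the model is a fixed linear classifier.

We borrow several tools. Lemma 4.3 is a form of ridgelet reconstruction (Murata, 1996; Candès, 1999; Sonoda and Murata, 2017). We use the Gumbel-max identity and its derivative (Berthet et al., 2020), and we estimate vectors through random projections, as in Duchi et al. (2018). The optimization phase uses restarts (Juditsky and Nesterov, 2014; Asi et al., 2021) and the self-concordance argument of Bach (2010).

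## 3 Methodology

### 3.1 Federated Learning Formulation

There are $n$ clients of equal size, holding $N$ records $(x_j,y_j)$ in total. Labels lie in $[K]$, where $K\ge2$. Each $x\in\mathbb R^d$ has first coordinate $1$, and its other coordinates lie in the unit ball. Thus $1\le\|x\|\le\sqrt2$.

A model is a matrix $\theta\in\mathbb R^{K\times d}$. With $p$ the softmax map,
$$\ell(\theta;x,y)=-\log p_y(\theta x),\qquad \nabla\ell=(p(\theta x)-e_y)x^\top,\qquad F(\theta)=\frac1N\sum_j\ell(\theta;x_j,y_j).$$
The Hessian of $F$ is also the Fisher information matrix. Its $(k,l)$ block is $\frac1N\sum_j\partial_lp_k(\theta x_j)x_jx_j^\top$.

**Notation.** Unmarked norms are Euclidean or Frobenius. Put
$$\Sigma=\frac1N\sum_jx_jx_j^\top,\qquad \|\theta\|_\Sigma^2=\operatorname{tr}(\theta\Sigma\theta^\top).$$
A matrix is *centered* if its rows sum to zero. Centering a model preserves $F$ and does not increase $\|\theta\|_\Sigma$. The letter $c$ denotes positive absolute constants that may change between occurrences. A subscript, as in $c_K$, marks a dependence.

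### 3.2 Baseline Mechanism and Privacy Model

The clients are those of DP-FedGD, as used by Nair et al. (2026). Let $\bar g=\nabla\ell\cdot\min\{1,C/\|\nabla\ell\|\}$. In round $t=1,\dots,T$, the server broadcasts $\theta_t$ and receives
$$G_t=\frac1N\sum_j\bar g(\theta_t;x_j,y_j)+C\nu\,\Xi_t,\qquad \nu=s\sqrt T,\qquad s=\frac2{N\mu}.\tag{1}$$
Here $\Xi_t$ has independent standard normal entries. This calibration gives record-level $\mu$-Gaussian differential privacy ($\mu$-GDP; Dong et al., 2022) under replacement of one record.

**Definition 3.1 (Server).** A server is any randomized rule that chooses each $\theta_t$ from $G_1,\dots,G_{t-1}$ and outputs a model $\hat\theta$ after round $T$.

DP-FedGD, DP-FedSOFIM and server-side Adam are all servers. Throughout, we write
$$\vartheta=1-\frac{C}{\sqrt2},\qquad \bar s=s+\frac1{\sqrt T}.$$

### 3.3 DP-FedProbe: Measuring through the Intercept

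The first column of $\bar g$ is the clipped gradient of the intercepts. It does not become small when the features have low variance. We use it to carry our measurements.

**Definition 3.2 (Probe).** A probe is a finite signed measure $\mathfrak p$ on indices $\omega$, each of which specifies a model $\theta_\omega$ and a class $k_\omega$. Its *cost* $\Gamma$ is its total variation. Its *response* is
$$f_{\mathfrak p}(x,y)=\frac1C\int\bar g_{k_\omega,1}(\theta_\omega;x,y)\,\mathfrak p(d\omega).$$

Responses and costs add when probes are combined, and $|f_{\mathfrak p}|\le\Gamma$.

To run a probe, the server draws $\omega\sim|\mathfrak p|/\Gamma$ and broadcasts $\theta_\omega$. It multiplies entry $(k_\omega,1)$ of the reply by $\pm\Gamma/C$, using the sign of $\mathfrak p$ at $\omega$. This takes one round and gives
$$Y=\Gamma(U+\nu\xi),\qquad |U|\le1,\qquad \mathbb EY=\frac1N\sum_jf_{\mathfrak p}(x_j,y_j).\tag{2}$$
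The variable $\xi\sim\mathcal N(0,1)$ is independent of $U$ and of the server's choices. The cost is therefore the factor by which the privacy noise is inflated.

For a matrix $A\in\mathbb R^{d\times d}$, we will estimate the preconditioned gradient rows and Fisher blocks
$$\frac1N\sum_j\big(p_k(\theta x_j)-\mathbf 1\{y_j=k\}\big)Ax_j,\qquad \frac1N\sum_j\partial_lp_k(\theta x_j)\,Ax_jx_j^\top A^\top.\tag{3}$$
Call these statistics *$Z$-admissible* if $\|Ax_j\|\le1$ and $\|\theta x_j\|_\infty\le Z$ for all $j$. No bound is placed on $A$ itself.

Covariances are a special case. At the constant logits $(\log(K-1),0,\dots,0)$, the $(1,1)$ Fisher block equals $A\Sigma A^\top/4$.

### 3.4 Algorithmic Summary

The parameters $\kappa$, $\Lambda$ and $B$ are defined in Section 4.1. The one-round estimates are those of Theorem 4.6.

> **Algorithm 1: DP-FedProbe.** The clients run (1) throughout.
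>
> **Whitening.** Set $P_0=I$ and $I_1=\lceil\log_2\kappa\rceil+1$. For $i=0,\dots,I_1-1$:
> 1. Form an estimate $\hat\Sigma_i$ of $P_i\Sigma P_i^\top$ by averaging $\lfloor T/(2I_1)\rfloor$ one-round estimates, with $A=P_i/\sqrt{2\Lambda}$.
> 2. Set $P_{i+1}=(\hat\Sigma_i+I/4)^{-1/2}P_i$. If this is undefined, output $0$.
>
> **Optimization.** Set $P=P_{I_1}$, $\phi_0=0$ and $I_2=\lceil\log_2(2BT)\rceil$. For $i=0,\dots,I_2-1$:
> 1. Let $\mathcal B_i$ be the set of centered matrices within distance $R_i=2^{1-i}B$ of $\phi_i$.
> 2. From $\phi_i$, run $\lfloor T/(2I_2)\rfloor$ steps of projected stochastic gradient descent for $\phi\mapsto F(\phi P)$ on $\mathcal B_i$, with $A=P/\sqrt\Lambda$.
> 3. Let $\phi_{i+1}$ be the average iterate.
>
> **Output** $\hat\theta=\phi_{I_2}P$.

## 4 Convergence and Privacy Analysis

### 4.1 Assumptions

The assumptions are deterministic and concern the pooled data, so clients may be arbitrarily heterogeneous. Sections 4.2 and 4.3 do not use them.

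**Assumption 4.1 (Conditioning and leverage).** $\Sigma\succeq I/\kappa$, and $x_j^\top\Sigma^{-1}x_j\le\Lambda$ for all $j$.

**Assumption 4.2 (Bounded, nondegenerate optimum).** For some $B\ge1$ and $\gamma\in(0,1]$, the function $F$ has a centered minimizer $\theta^\star$ with $\|\theta^\star\|_\Sigma\le B$, and
$$\nabla^2F(\theta^\star)[D,D]\ge\gamma\|D\|_\Sigma^2\qquad\text{for all centered }D.$$

The condition number of $\Sigma$ is at most $2\kappa$. The parameters $\Lambda$, $B$ and $\gamma$ are invariant under invertible linear maps of the features. The average leverage is exactly $d$, so $\Lambda=O(d)$ excludes only extreme outliers.

### 4.2 Statistical Queries from Clipped Gradients

As a function of the logit, each record's clipped gradient depends on its unknown norm and label. The next lemma separates that function from the function of the features that we want to measure.

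**Lemma 4.3 (Decoupling).** Let $\Psi\in C_c^\infty(\mathbb R^r)$, and let $\psi$ be the $(r+3)$-th derivative of a function in $C_c^\infty(\mathbb R)$. There is $w\in L^1(\mathbb R^{r+1})$ such that, for every bounded measurable $f$ and every $u\in\mathbb R^r$,
$$\int f(\alpha\cdot u+\beta)\,w(\alpha,\beta)\,d\alpha\,d\beta=\Psi(u)\int f(z)\psi(z)\,dz.$$

We place $\psi$ on a window of confident predictions. There, correctly classified records are unclipped and all other records are clipped. Such a window exists for every record when $C<\sqrt2$.

**Theorem 4.4 (Class-conditional queries).** Let $C<\sqrt2$ and $\Psi\in C_c^\infty(\mathbb R^r)$. For every $A\in\mathbb R^{r\times d}$, class $k$ and $\eta>0$, there is a probe of cost at most $c_\Psi/\vartheta$ whose response is within $\eta$ of
$$\mathbf 1\{y=k\}\,\Psi(Ax)$$
on every record. The constant $c_\Psi$ depends only on $\Psi$.

### 4.3 Preconditioned Gradients and the Fisher Matrix

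Softmax depends on $K-1$ linear forms. We use the model's own argmax to avoid a cost exponential in $K$. Fix a class $k$, and let $m(z)=z_k-\max_{l\ne k}z_l$.

**Lemma 4.5 (Perturbed argmax).** Let $C<\sqrt2$. Let $g\in\mathbb R^K$ have independent coordinates with densities at most $1$ and $\mathbb E|g_l|\le2$. Put $\Pi(z)=\mathbb P(m(z+g)>0)$. Let $R\ge2$ be a power of two, $b\in\{1,2\}$ and $Z\ge1$.

For all $\theta$ and $h\in\mathbb R^d$, there is a probe of cost at most $cR^5$ whose response is within $cKZe^{-R^2/5}$ of $\Pi(\theta x)(h^\top x)^b$ whenever $|h^\top x|\le R$ and $\|\theta x\|_\infty\le Z$.

**Theorem 4.6 (One-round estimates).** Let $C<\sqrt2$, $Z\ge1$ and $\eta\in(0,1]$. There is a number
$$\Gamma\le\frac c\vartheta\log^{5/2}\frac{eKZ}{\eta\vartheta}$$
such that every $Z$-admissible statistic $S$ in (3) has a one-round estimate
$$\hat S=\Gamma(U+\nu\xi)H(v),\qquad \|\mathbb E\hat S-S\|\le\eta.$$
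Here $v\sim\mathcal N(0,I_d)$ is drawn by the server, and $U,\xi$ are as in (2). For a gradient row $H(v)=v$, and for a Fisher block $H(v)=(vv^\top-I)/2$.

Now consider a *client-side protocol* that makes $Q$ adaptive requests for statistics in (3). Each is answered with isotropic Gaussian noise of standard deviation $s'\sqrt Q$, on $\mathbb R^d$ or on the symmetric matrices, where $s'=2/(N\mu')\le1$. This is the usual calibration for $\mu'$-GDP when each record contributes a term of norm at most one.

**Theorem 4.7 (Emulation).** Let $C<\sqrt2$ and $\delta\in(0,1)$. Take $\Gamma$ from Theorem 4.6 with $\eta=\delta s'/(2Q)$, and suppose
$$\mu\ge2\Gamma\mu',\qquad T\ge c\left(\frac{Q\Gamma d^2}{\delta s'}\right)^2.$$
For every client-side protocol there is a server with the following property. On every dataset, their outputs differ in total variation by at most $\delta$ plus the probability that the protocol makes a request that is not $Z$-admissible.

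A full Fisher matrix takes $K^2$ requests. So does a gradient transformed by an arbitrary linear preconditioner on $\mathbb R^{K\times d}$.

### 4.4 Convergence below the Threshold

We first isolate the optimization phase. Here $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

**Lemma 4.8 (Restarted descent).** Suppose Assumption 4.1 holds and $P\Sigma P^\top\succeq I/2$. Let $B,V\ge1$, $\delta\in(0,1)$, $T\ge2I_2$ and $L\ge\log(2KdBT/\delta)$. Suppose that, at every $\phi$ with $\|\phi\|\le4B$, one round gives an estimate $\hat g$ of $\nabla_\phi F(\phi P)$ such that

- its bias has norm at most $V/\sqrt T$, and
- $\|\langle\hat g,D\rangle\|_{\psi_1}\le V\|D\|$ for all $D$.

Let $\mathcal E\ge cVL^{3/2}\sqrt{Kd/T}$. With probability at least $1-\delta/2$, the optimization phase run with these estimates satisfies both of the following.

(a) $F(\hat\theta)\le\min_{\|\theta\|_\Sigma\le B}F(\theta)+4B\mathcal E$.

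(b) If Assumption 4.2 holds and $\mathcal E\sqrt\Lambda<\gamma/36$, then $F(\hat\theta)-F(\theta^\star)\le144\,\mathcal E^2/\gamma$.

**Theorem 4.9 (Convergence of DP-FedProbe).** Let $C<\sqrt2$, $B\ge1$ and $\delta\in(0,1)$, and suppose Assumption 4.1 holds. For a sufficiently large absolute constant $c_0$, put
$$L=\log\frac{2KdB\Lambda T}{\vartheta\delta},\qquad \mathcal E=\frac{c_0K^{3/2}L^4\sqrt{\Lambda d}}{\vartheta}\,\bar s.$$
If $\mathcal E^2\Lambda\log(2\kappa)\le1$, then Algorithm 1 satisfies (a) and (b) with probability at least $1-\delta$.

In particular, under the conditions of (b),
$$F(\hat\theta)-F(\theta^\star)=\tilde O\left(\frac{K^3\Lambda d}{\gamma\vartheta^2}\Big(\frac1{(N\mu)^2}+\frac1T\Big)\right).$$
This bound contains neither $\kappa$ nor a clipping-bias term, however small $C$ is.

**Corollary 4.10 (Recovery of the Fisher matrix).** Under the hypotheses of Theorem 4.9, fix any $\theta$ with $\|\theta\|_\Sigma\le B$. In $T$ rounds a server can compute a quadratic form $\hat{\mathcal I}$ such that, with probability at least $1-\delta$,
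$$\big|\hat{\mathcal I}[D,D]-\nabla^2F(\theta)[D,D]\big|\le\sqrt{K\Lambda}\,\mathcal E\,\|D\|_\Sigma^2\qquad\text{for all }D.$$

### 4.5 Convergence near and above the Threshold

**Theorem 4.11.** Let $C\ge\sqrt2\,(1-\frac1{4K})$ and $\delta\in(0,1)$, and suppose Assumptions 4.1 and 4.2 hold. For sufficiently large $c_K$, put
$$L'=\log\frac{2KdB\kappa T}{\delta},\qquad \mathcal E'=c_K(L')^{K+1}C\sqrt{\kappa d}\;\bar s.$$
If $\mathcal E'\sqrt\Lambda<\gamma/36$, then some server has excess risk at most $144(\mathcal E')^2/\gamma$ with probability at least $1-\delta$.

### 4.6 Lower Bounds for Every Server

In this subsection and the next, let $\kappa\ge d$ and $\mu\le1$. To avoid rounding, let $d$ be even and let $2Kd$ divide $N$.

Fix $K$ and constants $\Lambda_0\ge1$, $B\ge1$ and $\gamma\in(0,\frac1{2K}]$. Let $\mathfrak D$ be the class of datasets satisfying Assumptions 4.1 and 4.2 with $\Lambda=\Lambda_0d$. Define
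$$\chi=\max\{\vartheta,0\}+\frac{\sqrt{d/\kappa}}{1+C},\qquad \mathcal R_0=\Big(\frac{d}{N\mu\chi}\Big)^2.$$

**Theorem 4.12 (Error floor).** For every $C>0$, every $T$ and every server, there is a dataset in $\mathfrak D$ on which
$$F(\hat\theta)-F(\theta^\star)\ge c\min\{\mathcal R_0,K^{-2}\}$$
with probability at least $1/400$. The same holds for every $\mu$-GDP algorithm with full access to the data, with $d^2/(N\mu)^2$ in place of $\mathcal R_0$.

**Proposition 4.13 (Rounds).** Suppose $\kappa\ge16/s^2$ and $KT\log(1+s^{-2})\le d/16$. For every $C$, every server has expected excess risk at least $1/(8K^2)$ on some dataset in $\mathfrak D$.

### 4.7 The Minimax Risk of Server-Side Optimization

Let $\mathcal R$ be the infimum of the excess risks that a server can guarantee with probability $0.999$ on every dataset in $\mathfrak D$.

**Theorem 4.14 (Sharp clipping threshold).** Let $T\ge(N\mu)^2$ and $\mathcal L=c_*\log^{2K+5}(2\kappa T)$, where $c_*$ is a sufficiently large constant depending only on $K,\Lambda_0,B,\gamma$. For every $C>0$ such that $\mathcal R_0\le1/(d\mathcal L)$,
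$$c\,\mathcal R_0\le\mathcal R\le\mathcal L\,\mathcal R_0.$$

### 4.8 Privacy Analysis

At every model, the noiseless aggregate in (1) has sensitivity $2C/N$. Each round is therefore $(\mu/\sqrt T)$-GDP. By adaptive composition and post-processing, every server is $\mu$-GDP, including DP-FedProbe.

In the parameterization of Nair et al. (2026), $\mu=2\sqrt T/\sigma_g$, and each client's own messages are $\sqrt n\,\mu$-GDP. That guarantee is also unchanged. Our lower bounds for servers assume access to the aggregates only.

### 4.9 Comparison with Existing DP-FL Theory

The table gives the minimax risk in the regime of Theorem 4.14, up to logarithms and for fixed $C$.

| Access to the data | Minimax excess risk |
|---|---|
| Standard release, $C\ge\sqrt2$ | $\kappa d/(N\mu)^2$ |
| Standard release, $C<\sqrt2$ | $d^2/(N\mu)^2$ |
| Any $\mu$-GDP algorithm | $d^2/(N\mu)^2$ |

For $C\ge2$ no gradient is clipped, and Lemma 4.8 applies directly to the raw aggregates with $P=\sqrt\kappa I$. Projected DP-FedGD with averaging and restarts is then minimax optimal up to logarithms. No server-side preconditioner improves its worst-case rate, although it may save rounds.

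For $C<\sqrt2$ the minimax risk is smaller by a factor of order $\kappa/d$, up to logarithms. This gain comes from the nonlinearity of clipping, which existing analyses treat as an error term.

## 5 Conclusion

For a linear softmax head with an intercept, the clipping norm decides whether a server can overcome ill-conditioning. Below $\sqrt2$, the standard release contains enough information to recover the Fisher matrix and to emulate client-side preconditioning. Under our assumptions, the server then matches a trusted curator up to logarithms. At or above $\sqrt2$, every server pays for the condition number.

## 6 Discussion and Future Work

These are complexity results, and we report no experiments. The broadcast models have large weights and serve only as measurements. We assume exact arithmetic.

**Number of rounds.** We reach the optimal risk in $(N\mu)^2$ rounds, while our lower bound is only nearly linear in $d$. We leave this gap open.

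**Larger risks.** Theorem 4.14 requires $\mathcal R_0\le1/(d\mathcal L)$. We do not determine the minimax risk between this level and a constant.

**Other models.** Our probes use the intercept and the linearity of the logits. They do not cover heads without an intercept, or networks with trainable hidden layers.

## Appendix A: Proofs of Lemmas and Main Results

We use three standard facts.

- **Bernstein's inequality** (Wainwright, 2019, Chapter 2). If $M$ martingale differences have conditional $\psi_1$-norm at most $V$, their average is at most $cV(\sqrt{u/M}+u/M)$ in absolute value, with probability at least $1-2e^{-u}$.
- **Nets** (Vershynin, 2018, Chapter 4). There is a set of at most $9^d$ unit vectors $e$ such that $\|X\|_{\rm op}\le2\max_e|e^\top Xe|$ for all symmetric $X$.
- **Gaussian privacy** (Dong et al., 2022). If the noiseless aggregates of two datasets differ by at most $\Delta$ at every model, their transcripts are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\Delta/(Cs),1)$. For a $\mu$-GDP algorithm and datasets differing in $j$ records, the same holds with shift $j\mu$.

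### A.1 Proof of Lemma 4.3

Let $\hat\psi(\omega)=\int e^{-i\omega z}\psi(z)\,dz$. This is a Schwartz function that vanishes to order $r+3$ at zero. On $\mathbb R^r\times\mathbb R$, define
$$W(\xi,\omega)=\Psi(\xi/\omega)\hat\psi(\omega)\quad(\omega\ne0),\qquad W(\xi,0)=0.$$

The function $W$ is supported in a cone $\|\xi\|\le c_\Psi|\omega|$ and is smooth away from the origin. A derivative of order $j$ of $\Psi(\xi/\omega)$ is $O(|\omega|^{-j})$. Hence a derivative of $W$ of order $j\le r+2$ is $O(|\omega|^{r+3-j})$ near the origin and decays rapidly at infinity. Thus $W\in C^{r+2}$, with integrable derivatives up to that order.

Its inverse Fourier transform $w$ is therefore $O((1+\|(\alpha,\beta)\|)^{-r-2})$, which is integrable on $\mathbb R^{r+1}$. It is real because $W(-\xi,-\omega)=\overline{W(\xi,\omega)}$.

Fix $u$. The image of the measure $w\,d\alpha\,d\beta$ under $(\alpha,\beta)\mapsto\alpha\cdot u+\beta$ has Fourier transform
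$$W(\omega u,\omega)=\Psi(u)\hat\psi(\omega).$$
The image measure therefore equals $\Psi(u)\psi(z)\,dz$. Integrating $f$ against it proves the claim. ∎

### A.2 Proof of Theorem 4.4

**Step 1: the clipped gradient at confident predictions.** Put $a_x=C/(\sqrt2\|x\|)$ and fix a class $l\ne k$. Give class $k$ the logit $z$, class $l$ the logit $0$, and all other classes the logit $-\infty$. Step 3 replaces the infinite logits by finite ones.

With $q=1/(1+e^z)$, the prediction is $(1-q)e_k+qe_l$. Suppose $q\le\min\{C/2,\vartheta\}$. If $y=k$, the gradient has norm $\sqrt2q\|x\|\le C$ and is unchanged by clipping. Otherwise its norm is at least $\sqrt2(1-q)\ge C$, and it is rescaled to norm $C$. The first column of $\bar g$ is thus
$$\begin{cases}
q(e_l-e_k),&y=k,\\
a_x(e_k-e_l),&y=l,\\
a_x\big((1-q)e_k+qe_l-e_y\big)(1-q+q^2)^{-1/2},&\text{otherwise.}
\end{cases}$$
For a constant $\rho$, define
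$$f(z)=\bar g_{l,1}+\rho(\bar g_{k,1}+\bar g_{l,1}).$$
For each record, $f$ is bounded on all of $\mathbb R$. In the three cases above it equals $q$, $-a_x$ and $a_x(q+\rho)(1-q+q^2)^{-1/2}$, respectively.

**Step 2: selecting one class.** Fix a smooth $\psi_0\ge0$ supported in $[0,1]$ with $\int e^{-z}\psi_0=1$. Let $\epsilon=c_r\min\{C/2,\vartheta\}$, where $c_r\le1$ is small. Put $z_0=\log(1/\epsilon)$ and $\psi(z)=\psi_0^{(r+3)}(z-z_0)$.

Integration by parts gives $\int\psi=0$ and $\int e^{-z}\psi=\epsilon$. On the support of $\psi$ we have $q\le\epsilon$ and $q=e^{-z}+O(\epsilon^2)$. Therefore
$$\int q\psi=\epsilon+O_r(\epsilon^2),\qquad \int\frac{q\psi}{\sqrt{1-q+q^2}}=\epsilon+O_r(\epsilon^2),\qquad \int\frac{\psi}{\sqrt{1-q+q^2}}=\frac\epsilon2+O_r(\epsilon^2).$$
For small $c_r$, we have $\int q\psi\ge\epsilon/2$, and some $|\rho|\le3$ satisfies $\int(q+\rho)(1-q+q^2)^{-1/2}\psi=0$. This $\rho$ does not depend on the record. With it, every record satisfies
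$$\int f\psi=\mathbf 1\{y=k\}\int q\psi.$$

**Step 3: the probe.** Take $w$ from Lemma 4.3. Translating $\psi$ translates $w$ in $\beta$, so $\|w\|_1$ depends only on $\Psi$. Because of the intercept, the logit $z=\alpha\cdot Ax+\beta$ is realized by a model.

Weight these models by $Cw/\int q\psi$, and combine the two entries as in $f$. By Lemma 4.3 the response is $\mathbf 1\{y=k\}\Psi(Ax)$. The cost is at most $14C\|w\|_1/\epsilon\le c_\Psi/\vartheta$.

Finally, replace $-\infty$ by $-\lambda$. Since class $l$ has logit $0$, the prediction changes by $O(Ke^{-\lambda})$, uniformly in $z$. Clipping is $1$-Lipschitz, so for large $\lambda$ the response changes by at most $\eta$. ∎

### A.3 Proof of Lemma 4.5

**Step 1: a dyadic partition.** Fix a smooth even function $\zeta$, nonincreasing on $[0,\infty)$, that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put
$$\tilde\zeta(u)=\zeta(u)-\zeta(2u),\qquad \tilde\zeta_+(u)=\tilde\zeta(u)\mathbf 1\{u>0\}.$$
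Both functions are smooth and vanish near zero. With $J=R^2$, define
$$W_1(u)=\sum_{|j|\le J}\tilde\zeta_+(2^{-j}u),\qquad W_2(u)=\sum_{i=-J}^{\log_2R}\tilde\zeta(2^{-i}u).$$
These sums telescope and lie in $[0,1]$. Moreover, $W_1(u)=\mathbf 1\{u>0\}$ for $2^{-J}\le|u|\le2^J$, and $W_2(u)=1$ for $2^{-J}\le|u|\le R$.

**Step 2: a halfspace representation.** Let
$$\Psi(u)=\tilde\zeta_+(u_1)\cdot u_2^b\zeta(u_2)\cdot|u_3|\tilde\zeta(u_3)\in C_c^\infty(\mathbb R^3).$$
Apply Lemma 4.3 with $f=\mathbf 1_{(0,\infty)}$ and a fixed $\psi$ satisfying $\int_0^\infty\psi=1$. This gives $\Psi(u)=\int\mathbf 1\{\alpha\cdot u+\beta>0\}\,w$.

Letting $u_1\to\pm\infty$ shows that $w$ has integral zero over each of $\{\alpha_1>0\}$ and $\{\alpha_1<0\}$. Put $\tilde w(\alpha,\beta)=w(\alpha,\beta)-w(-\alpha,-\beta)$. Reflecting the second region onto the first gives
$$\Psi(u)=\int_{\alpha_1>0}\mathbf 1\{\alpha\cdot u+\beta>0\}\,\tilde w,\qquad \int_{\alpha_1>0}\tilde w=0.\tag{4}$$

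**Step 3: the models.** Draw $g$ and an independent $v'\sim\mathcal N(0,I_d)$. Write $m=m(\theta x+g)$, $t=h^\top x$ and $t'=v'^\top x$. For $\alpha_1>0$, let $\theta'$ be the model with logits
$$\theta'x=2^{-j}\alpha_1(\theta x+g)+\big(\alpha_2t/R+2^{-i}\alpha_3t'+\beta\big)e_k.$$
Then $m(\theta'x)=\alpha\cdot u+\beta$, where $u=(2^{-j}m,\,t/R,\,2^{-i}t')$.

As $\lambda\to\infty$, the prediction of $\lambda\theta'$ almost surely tends to a vertex $e_{\hat y}$. The limiting gradient is zero or has norm $\sqrt2\|x\|>C$. Hence
$$\bar g_{k,1}(\lambda\theta';x,y)\longrightarrow a_x\big(\mathbf 1\{\alpha\cdot u+\beta>0\}-\mathbf 1\{y=k\}\big).$$
By (4), the integral of this limit against $\tilde w$ is $a_x\Psi(u)$. The label term cancels.

After averaging over $g$ and integrating, the convergence is uniform in $x,y,\theta,h$ and $v'$. Indeed, the error is $O(Ke^{-\lambda\Delta})$, where $\Delta$ is the gap between the two largest entries of $\theta'x$. The density bound gives $\mathbb P_g(\Delta\le\tau)\le K^22^j\tau/\alpha_1$, and dominated convergence applies. We may thus fix a finite $\lambda$ that makes this error as small as we wish.

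**Step 4: summing the scales.** Give the scale $(i,j)$ the weight $\sqrt\pi\,R^b2^i$, and average over $g$ and $v'$. The cost is at most $c(2J+1)R^{b+1}\le cR^5$. The limiting response is
$$\mathbb E[W_1(m)]\cdot t^b\zeta(t/R)\cdot\frac{\sqrt{\pi/2}}{\|x\|}\,\mathbb E\big[|t'|W_2(t')\big].$$

Since $t'\sim\mathcal N(0,\|x\|^2)$ and $1\le\|x\|^2\le2$, the last factor lies between $1-e^{-R^2/4}-2^{1-J}$ and $1$. This removes the unknown clipping weight $a_x$.

Conditioning on all coordinates of $g$ except $g_k$ gives $\mathbb P(|m|<2^{-J})\le2^{1-J}$. Markov's inequality gives $\mathbb P(|m|>2^J)\le(2Z+4K)2^{-J}$. So the first factor is within $cKZ2^{-J}$ of $\Pi(\theta x)$.

For $|t|\le R$ the middle factor is $t^b$. The total error is at most $cR^2KZe^{-R^2/4}\le cKZe^{-R^2/5}$. ∎

### A.4 Proof of Theorem 4.6

If the $g_l$ are standard Gumbel variables, with density $e^{-u-e^{-u}}$, then $\Pi=p_k$. Differentiating their translated densities gives
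$$\partial_lp_k(z)=\mathbb E\big[\mathbf 1\{m(z+g)>0\}(1-e^{-g_l})\big]=p_k(z)-\Pi^{(l)}(z).$$
In $\Pi^{(l)}$, coordinate $l$ has the probability density $e^{-2u-e^{-u}}$. Both densities satisfy the hypotheses of Lemma 4.5.

Draw $v\sim\mathcal N(0,I_d)$ and put $t=v^\top Ax$. Lemma 4.5 gives probes for $p_k(\theta x)t$ and $\partial_lp_k(\theta x)t^2$. Theorem 4.4, applied to $\Psi(u)=u\zeta(u)$ at $u=t/R$, gives a probe for $\mathbf 1\{y=k\}t$ on $|t|\le R$, at cost $cR/\vartheta$.

We therefore have a probe for either target
$$\big(p_k(\theta x)-\mathbf 1\{y=k\}\big)t\qquad\text{or}\qquad\partial_lp_k(\theta x)t^2.$$
Only the models depend on $v$, and the signed measure on indices does not. By adding two cancelling atoms, we may take both costs equal to a fixed $\Gamma=cR^5/\vartheta$. Run the probe and set $\hat S=YH(v)$.

For any vector $u$ and matrix or vector $D$ of the appropriate shape,
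$$\mathbb E[v\,(v^\top u)]=u,\qquad \mathbb E\big[\tfrac12(vv^\top-I)(v^\top u)^2\big]=uu^\top,\qquad \mathbb E\langle H(v),D\rangle^2\le\|D\|^2.\tag{5}$$
By the two identities, exact responses would give $\mathbb E\hat S=S$. Let $\mathrm{err}(v)$ be the response error on one record. By the inequality and Cauchy–Schwarz, $\|\mathbb E[H(v)\,\mathrm{err}(v)]\|^2\le\mathbb E\,\mathrm{err}^2$.

By admissibility, $t$ is centered Gaussian with variance at most one. With $b\in\{1,2\}$,
$$\mathbb E\,\mathrm{err}^2\le\big(cKZe^{-R^2/5}\big)^2+\mathbb E\big[(\Gamma+|t|^b)^2\mathbf 1\{|t|>R\}\big]\le c(K^2Z^2+\Gamma^2)e^{-R^2/4}.$$
This is at most $\eta^2$ for some power of two $R\le c\sqrt{\log(eKZ/(\eta\vartheta))}$. Averaging over the records completes the proof. ∎

### A.5 Proof of Theorem 4.7

Put $M=\lfloor T/Q\rfloor\ge T/(2Q)$ and $\tau=s'\sqrt Q$. The server runs the protocol, and for each request it averages $M$ independent estimates from Theorem 4.6.

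Condition on the server's choices in these rounds. The average is Gaussian, with mean and covariance
$$\bar S=\frac\Gamma M\sum_tU_tH(v_t),\qquad \mathsf V=\frac{\Gamma^2\nu^2}{M^2}\sum_tH(v_t)\otimes H(v_t).$$
The server knows $\mathsf V$.

By (5), $\mathbb E[H\otimes H]\preceq I$. Also $\mathbb E\|H\|^4\le cd^4$. Chebyshev's inequality in Frobenius norm shows that, except with probability $cd^4/M$,
$$\mathsf V\preceq\frac{2\Gamma^2\nu^2}{M}I\preceq4\Gamma^2s^2Q\,I\preceq\tau^2I.$$
On this event the server adds independent $\mathcal N(0,\tau^2I-\mathsf V)$ noise, so its answer has conditional law $\mathcal N(\bar S,\tau^2I)$. Otherwise it answers $0$.

For an admissible request, $\mathbb E\|\bar S-S\|\le\eta+c\Gamma d/\sqrt M$. The answer is therefore within total variation distance
$$\frac{cd^4}M+\frac{\eta+c\Gamma d/\sqrt M}{\tau}\le\frac\delta Q$$
of the correct law $\mathcal N(S,\tau^2I)$. Couple the two runs request by request, up to the first inadmissible request, and sum the errors. ∎

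### A.6 Proof of Lemma 4.8

Write $\tilde F(\phi)=F(\phi P)$. All iterates have norm at most $\sum_iR_i\le4B$.

**Step 1: one epoch.** Let $M=\lfloor T/(2I_2)\rfloor\ge T/(cL)$. In epoch $i$, use the step size $h=R_i/(VL\sqrt{KdM})$. Let $\phi^\circ$ minimize $\tilde F$ on $\mathcal B_i$.

A union bound over entries and rounds gives $\|\hat g_t\|\le cVL\sqrt{Kd}$ for all $t$, with probability at least $1-\delta/4$. The standard bound for projected gradient steps $\phi^{(t)}$ is then
$$\frac1M\sum_t\langle\hat g_t,\phi^{(t)}-\phi^\circ\rangle\le\frac{R_i^2}{2hM}+\frac h2\max_t\|\hat g_t\|^2\le cR_iVL\sqrt{Kd/M}.$$

Now replace $\hat g_t$ by the true gradient. The bias contributes at most $2R_iV/\sqrt T$. By Bernstein's inequality, the martingale part contributes at most $cR_iVL/\sqrt M$ in every epoch, with probability at least $1-\delta/4$. Convexity gives
$$\tilde F(\phi_{i+1})\le\min_{\mathcal B_i}\tilde F+\mathcal ER_i\qquad\text{for all }i.\tag{6}$$

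In particular, $\tilde F(\phi_{i+1})\le\tilde F(\phi_i)+\mathcal ER_i$. If $\theta$ is centered and $\|\theta\|_\Sigma\le B$, then $\|\theta P^{-1}\|\le\sqrt2B$, so $\theta P^{-1}\in\mathcal B_0$. Summing (6) proves (a).

**Step 2: growth around the optimum.** At logits $z$, the Hessian of the loss in direction $a$ is $\min_{\bar a\in\mathbb R}\sum_kp_k(z)(a_k-\bar a)^2$. Also $p_k(z+z')\ge e^{-\sqrt2\|z'\|}p_k(z)$.

Let $D$ be centered with $\|D\|_\Sigma\le\Lambda^{-1/2}$. Then $\|Dx_j\|\le1$ for all $j$, so Taylor's formula gives
$$F(\theta^\star+D)-F(\theta^\star)\ge\tfrac12e^{-\sqrt2}\gamma\|D\|_\Sigma^2\ge\tfrac\gamma9\|D\|_\Sigma^2.$$
Beyond this radius, convexity gives at least linear growth. Put $\phi^\star=\theta^\star P^{-1}$. Since $P\Sigma P^\top\succeq I/2$, every centered $\phi$ satisfies
$$\tilde F(\phi)-\tilde F(\phi^\star)\ge\frac\gamma{18}\min\Big\{\|\phi-\phi^\star\|^2,\ \frac{\|\phi-\phi^\star\|}{\sqrt\Lambda}\Big\}.\tag{7}$$

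**Step 3: localization.** Let $i$ be the last epoch with $\phi^\star\in\mathcal B_i$. It exists because $\phi^\star\in\mathcal B_0$. By (6), the final excess risk is at most $2\mathcal ER_i$.

If $i=I_2-1$, then $R_i\le2/T\le\mathcal E$. Otherwise $\|\phi_{i+1}-\phi^\star\|>R_i/2$, and (6) and (7) give
$$\mathcal ER_i\ge\frac\gamma{18}\min\Big\{\frac{R_i^2}4,\frac{R_i}{2\sqrt\Lambda}\Big\}.$$
Since $\mathcal E\sqrt\Lambda<\gamma/36$, the minimum cannot be the second term. Hence $R_i\le72\mathcal E/\gamma$. Both cases give (b). ∎

### A.7 Proofs of Theorem 4.9 and Corollary 4.10

Use Theorem 4.6 with $\eta=1/T$ and $Z=4B\sqrt\Lambda+\log K$. Then $\Gamma\le cL^{5/2}/\vartheta$. The hypothesis implies $T\ge c_0^2K^3L^8d\log(2\kappa)$. Hence $T\ge2I_2$, and every matrix average below has at least $dL$ terms.

**Step 1: averaging a Fisher block.** We claim that for $dL\le M\le T$, the average of $M$ estimates of an admissible Fisher block has operator-norm error at most
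$$c\,\Gamma L\,\bar s\sqrt{dT/M}\tag{8}$$
with probability at least $1-\delta/(2T)$.

For a unit vector $e$, the variable $e^\top H(v)e$ is centered and has $\psi_1$-norm at most $c$. Apply Bernstein's inequality, with $u=cdL$, to the terms $U_t\,e^\top H(v_t)e$ after subtracting their means. Apply it also to the terms $\xi_t\,e^\top H(v_t)e$, conditionally on the $\xi_t$. We have $\max_t|\xi_t|\le c\sqrt L$ except with probability $\delta/(4T)$.

A union bound over the net gives the error $\eta+c\Gamma(1+\nu\sqrt L)\sqrt{dL/M}$. Since $1+\nu=\bar s\sqrt T$, this proves (8).

**Step 2: whitening.** Put $\Sigma_i=P_i\Sigma P_i^\top$. Initially $\Sigma_0\preceq2I$. Whenever $\Sigma_i\preceq2I$, the leverage bound gives $\|P_ix_j\|^2\le2\Lambda$. The statistic $\Sigma_i/(8\Lambda)$ is then an admissible Fisher block, and (8) gives
$$\|\hat\Sigma_i-\Sigma_i\|_{\rm op}\le c\Lambda\Gamma L\bar s\sqrt{dI_1}\le\frac c{c_0}\,\mathcal E\sqrt{\Lambda\log(2\kappa)}\le\frac18.$$
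Therefore $\Sigma_i\preceq\hat\Sigma_i+I/4\preceq\Sigma_i+\frac38I$. It follows that
$$\Sigma_{i+1}\preceq I,\qquad \frac1{\lambda_{\min}(\Sigma_{i+1})}\le1+\frac{3}{8\lambda_{\min}(\Sigma_i)}.$$
After $I_1$ steps, the reciprocal of the smallest eigenvalue is at most $\frac85+(\frac38)^{I_1}\kappa\le2$. So $I/2\preceq P\Sigma P^\top\preceq I$ with probability at least $1-\delta/2$.

**Step 3: optimization.** Now $\|Px_j\|\le\sqrt\Lambda$. For $\|\phi\|\le4B$, the gradient rows with $A=P/\sqrt\Lambda$ and $\theta=\phi P$ are admissible.

Choose $k$ uniformly, estimate row $k$ by $\hat S$, and put $\hat g=K\sqrt\Lambda\,e_k\hat S^\top$. Its bias is at most $\sqrt{K\Lambda}/T$. A product of two sub-Gaussian variables is sub-exponential, so Lemma 4.8 applies with $V=cK\sqrt\Lambda\,\Gamma(1+\nu)$. For large $c_0$, the stated $\mathcal E$ satisfies the requirement of that lemma. This proves Theorem 4.9.

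**Step 4: the Fisher matrix.** For the corollary, replace the optimization phase by $\lfloor T/(2K^2)\rfloor$ rounds for each Fisher block at $\theta$, with $A=P/\sqrt\Lambda$.

After multiplying by $\Lambda$, (8) bounds the error of each block by $c\Lambda\Gamma LK\bar s\sqrt d$. The whole block matrix has operator-norm error at most $K$ times this, which is at most $\frac12\sqrt{K\Lambda}\,\mathcal E$. Transform back by $P^{-1}$ and use $\|DP^{-1}\|^2\le2\|D\|_\Sigma^2$. ∎

### A.8 Proof of Theorem 4.11

Here the server reads an entire row of $G_t$. At logits $ze_k$ with $|z|\le\frac1{4K}$,
$$\|p-e_y\|\le\sqrt{1-1/K}+|z|\le1-\frac1{4K}.$$
So no record is clipped on this window, and row $k$ of $\bar g$ is $(p_k(ze_k)-\mathbf 1\{y=k\})x$.

The function $p_k(ze_k)$ is not a polynomial on the window. We can thus choose $\psi$ as in Lemma 4.3, with $r=K-1$, supported in the window and satisfying $\int p_k(ze_k)\psi(z)\,dz=1$.

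Apply the lemma to each entry of the row, with $\Psi(u)=\prod_{l\ne k}\tilde\zeta_+(u_l)$. For every matrix $A$, it represents $\Psi(Ax)x$ as an integral of row $k$ of $\bar g$ against a signed measure of total variation $c_K$.

Let $g$ have independent standard Gumbel coordinates, and use the linear forms
$$u_l=2^{-j_l}\big((\theta x+g)_k-(\theta x+g)_l\big),\qquad l\ne k.$$
Sum over all $|j_l|\le J$ and average over $g$. The result is $x$ times the expectation of a product of $K-1$ copies of the function $W_1$ from Appendix A.3. As in that proof, it is within $cKZ2^{-J}$ of $p_k(\theta x)x$ when $\|\theta x\|_\infty\le Z$.

Row $k$ of the true gradient is
$$\big(p_k(0)-\mathbf 1\{y=k\}\big)x+p_k(\theta x)x-p_k(0)x.$$
The first term is the unclipped row at the zero model. The other two have just been represented, with total variation $\Gamma'\le c_KJ^{K-1}$.

Take $P=\sqrt\kappa I$, $Z=4B\sqrt{2\kappa}$ and $J=\lceil cL'\rceil$. Sample $k$ uniformly, and sample a model from the signed measure for row $k$. Then
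$$\hat g=\pm K\sqrt\kappa\,\Gamma'\,e_ke_k^\top G_t$$
satisfies the hypotheses of Lemma 4.8 with $V=cK\sqrt\kappa\,\Gamma'C(1+\nu)$ and $L=L'$. The hypothesis on $\mathcal E'$ implies $T\ge2I_2$. Part (b) of that lemma gives the result. ∎

### A.9 Proof of Theorem 4.12

**Step 1: the datasets.** Take an orthogonal $d\times d$ matrix whose first column is constant and positive, and multiply it by $\sqrt d$. Write its rows as $(1,u_i)$ and put $x_i=(1,u_i/\sqrt\kappa)$. Then
$$\Sigma=\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{-1}),\qquad x_i^\top\Sigma^{-1}x_i=d,\qquad \|x_i\|^2\le1+\frac d\kappa,\qquad \|x_i-x_{i'}\|^2=\frac{2d}\kappa\quad(i\ne i').$$

Repeat each $x_i$ exactly $N/d$ times. Let $h$ be an integer with $1\le h\le N/(2Kd)$, and put $\tau=hd/N$. For $\sigma\in\{\pm1\}^{d/2}$, give groups $2i-1$ and $2i$ the label frequencies
$$q_{2i-1}=\tfrac1K\mathbf 1+\tau\sigma_i(e_1-e_2),\qquad q_{2i}=\tfrac1K\mathbf 1-\tau\sigma_i(e_1-e_2).$$

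The $x_i$ are linearly independent, so the minimizer fits every $q_i$ exactly. Its centered logits have norm at most $\sqrt{\log^2(3/2)+\log^22}<1$. All entries of $q_i$ are at least $1/(2K)$, which gives the curvature bound. Thus these datasets belong to $\mathfrak D$.

Let $W$ be the fraction of groups with $|p_1(\hat\theta x_i)-q_{i,1}|\ge\tau$. By Pinsker's inequality,
$$F(\hat\theta)-F(\theta^\star)=\frac1d\sum_i\mathrm{KL}\big(q_i\,\|\,p(\hat\theta x_i)\big)\ge2\tau^2W.\tag{9}$$

**Step 2: exchanging two labels.** Exchange the labels $1$ and $2$ between two records with features $x\ne x'$. At every model, the sum of unclipped gradients changes by $\pm(e_1-e_2)(x-x')^\top$, which has norm $2\sqrt{d/\kappa}$.

Write $\vartheta_+=\max\{\vartheta,0\}$. Clipping moves each of the four gradients involved by at most
$$(\sqrt2\|x\|-C)_+\le\sqrt2\Big(\vartheta_++\frac d{2\kappa}\Big).$$
So the clipped sum changes by at most $6(\vartheta_++\sqrt{d/\kappa})$. It also changes by at most $4C$.

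If $C\ge1$, the first bound is at most $12C\chi$. If $C<1$, then $4\le14\vartheta$. In all cases the change is at most $C\mathsf S$, where $\mathsf S=\min\{4,14\chi\}$.

**Step 3: testing.** We use Assouad's method. Flipping one $\sigma_i$ amounts to $2h$ exchanges. The two transcripts are therefore at least as hard to distinguish as unit normals whose means differ by $h\mathsf S\mu$. Choose
$$h=\min\Big\{\Big\lceil\frac1{\mathsf S\mu}\Big\rceil,\frac N{2Kd}\Big\}.$$
Then $h\mathsf S\mu\le5$. For uniform $\sigma$, every test of $\sigma_i$ errs with probability at least $\Phi(-5/2)>1/200$, where $\Phi$ is the normal distribution function.

Each group supplies such a test, through the sign of its predicted class-$1$ probability minus $1/K$. If the test errs, the group is counted in $W$. Hence $\mathbb EW\ge1/200$, and so $\mathbb P(W\ge1/400)\ge1/400$. This also holds for some fixed $\sigma$. On that event, (9) bounds the excess risk below by
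$$\frac{\tau^2}{200}\ge\frac1{200}\min\Big\{\frac d{N\mu\mathsf S},\frac1{2K}\Big\}^2.$$

For a general $\mu$-GDP algorithm, a flip changes $4h$ records. The same argument applies with $\mathsf S=4$. ∎

### A.10 Proof of Proposition 4.13

Use the preceding datasets with $\tau=1/(2K)$ and uniform $\sigma$. The first column of the noiseless aggregate has norm at most $C$. Its other columns together have norm at most $C\sqrt{d/\kappa}$.

By the chain rule and the capacity bound for Gaussian channels, the mutual information between $\sigma$ and the transcript is at most
$$T\Big(\frac K2\log(1+\nu^{-2})+\frac d{2\kappa\nu^2}\Big)\le\frac{KT}2\log(1+s^{-2})+\frac d{2\kappa s^2}\le\frac d{16}.$$

The $d/2$ signs are independent, so the information about a single sign is at most $1/8$ on average. By Pinsker's and Jensen's inequalities, the transcript laws given $\sigma_i=\pm1$ are at total variation distance at most $1/2$ on average over $i$. Hence $\mathbb EW\ge1/4$, and (9) gives expected excess risk at least $1/(8K^2)$. ∎

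### A.11 Proof of Theorem 4.14

For large $c_*$, we have $\mathcal R_0\le K^{-2}$. The lower bound then follows from Theorem 4.12.

For the upper bound, take $\delta=0.001$. Note that $\bar s\le3/(N\mu)$ and $\chi\le2$. Put $L_*=\log(2\kappa T)$. The implicit constants below depend only on $K,\Lambda_0,B,\gamma$.

**Case 1: $\vartheta\ge\min\{\frac1{4K},\frac\chi2\}$.** Then $C<\sqrt2$ and $\vartheta\ge\chi/(8K)\ge1/(24K\sqrt\kappa)$. In Theorem 4.9 we thus have $L=O(L_*)$ and $\mathcal E^2=O(L_*^8\mathcal R_0)$. Its conditions, including that of (b), hold when $dL_*^9\mathcal R_0$ is below a small constant.

**Case 2: $\vartheta<\min\{\frac1{4K},\frac\chi2\}$.** Then $\sqrt{d/\kappa}/(1+C)\ge\chi/2$, so $C\sqrt{\kappa d}\le2d/\chi$. In Theorem 4.11 we thus have $(\mathcal E')^2=O(L_*^{2K+2}\mathcal R_0)$. Its condition holds when $dL_*^{2K+2}\mathcal R_0$ is below a small constant.

In both cases, $\mathcal R_0\le1/(d\mathcal L)$ implies the required conditions, and the resulting excess risk is at most $\mathcal L\mathcal R_0$. ∎
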